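\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HPD}{\operatorname{HPD}_\alpha}
\newcommand{\PS}{\operatorname{PS}_\alpha}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On frequentist coverage of Bayesian credible sets when a convex set is excluded from the parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(1-\alpha)$-highest posterior density (HPD) credible set for a $d$-dimensional normal mean is studied under the uniform prior on the complement of a convex set. Its frequentist coverage is shown to be at least $1-3\alpha/2$, for every dimension, convex set, level and parameter value. The constant $3/2$, found earlier for one-sided and two-sided constraints on the real line, cannot be improved. If $k$ disjoint convex sets are excluded, the posterior loses at most $k$ degrees of freedom, and the worst-case loss of coverage at a fixed level is of exact order $\min(1,k/\sqrt d)$.
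\end{abstract}

\section{Introduction}
\label{sec.intro}

A standard Bayesian way to impose a constraint on a location parameter is to truncate the uniform prior. Without truncation, credibility and frequentist coverage agree. Truncation destroys this agreement, and the size of the discrepancy is known for very few constraints.

Suppose that we observe
\begin{align}
X=\theta+\varepsilon,\qquad \theta\in\Theta\subseteq\R^d,
\label{eq.mod}
\end{align}
where $\varepsilon$ has a known spherically symmetric and unimodal density $g$. The prior is Lebesgue measure on $\Theta$. We write $\HPD(X)$ for the $(1-\alpha)$-HPD credible set and
\[
C(\theta_0):=P_{\theta_0}\big(\theta_0\in\HPD(X)\big),\qquad\theta_0\in\Theta,
\]
for its frequentist coverage.

Two constraints on the real line have been analyzed in detail. For $\Theta=[0,\infty)$ and log-concave $g$, Marchand, Strawderman, Bosa and Lmoudden \cite{MSBL} prove that
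\begin{align}
1-\frac{3\alpha}2\le\inf_{\theta_0}C(\theta_0)\le1-\frac{3\alpha}2+\frac{\alpha^2}{1+\alpha}.
\label{eq.MS}
\end{align}
Duisters and Schmidt-Hieber \cite{DSH} introduce the $\theta$-min prior, which is uniform on $\{|\theta|\ge\lambda\}$ and may have a spike at zero. The credible sets are now much less regular, but the coverage again drops to approximately $1-3\alpha/2$. Both results come from explicit formulae for the endpoints, and the formulae do not explain why the constants agree.

We ask which property of the constraint is responsible for the bound. The two parameter spaces have one feature in common: \emph{the set of excluded values is convex}. Our main result is that this alone suffices. For Gaussian noise in any dimension and any open convex set $K=\R^d\setminus\Theta$,
\[
C(\theta_0)\ge1-\frac{3\alpha}2\qquad\text{for all }\theta_0\in\Theta\text{ and all }\alpha\in(0,1).
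\]
Examples are a lower bound on a linear functional, on the largest coordinate, or on an arbitrary norm of $\theta$. On the real line convexity is also necessary. For any other finite union of intervals, no bound $1-O(\alpha)$ holds uniformly in the noise level.

The second objective is to determine the effect of several excluded sets. We show that removing $k$ disjoint convex sets leaves a squared HPD radius of at least $\chi^2_{d-k,1-\alpha}$, whatever their shape and whatever is observed. A single convex set costs at most half a degree of freedom. At a fixed level, the worst-case loss of coverage is of order $\min(1,k/\sqrt d)$. Hence the HPD sets are asymptotically honest, uniformly over such constraints, if and only if $k=o(\sqrt d)$.

The study of coverage under truncated priors goes back to \cite{RW,ZW}, where the lower bound $(1-\alpha)/(1+\alpha)$ is obtained for a non-negative normal mean. It is extended to general invariant models in \cite{MS2006} and to other credible intervals in \cite{MS2013}. The sharper bound in \eqref{eq.MS} is extended to some asymmetric models in \cite{GMS}. Several of these articles allow vector parameters, but the credible set is an interval for one lower-bounded scalar function. We are not aware of corresponding bounds for the joint HPD set. Related phenomena are the bias caused by truncation to a high-dimensional orthant \cite{ZRPB} and the false confidence that an untruncated posterior can place in hypotheses with convex complement \cite{Martin}.

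In our setting the credible set has no closed form and no endpoints to invert, so the proofs are geometric. We show that half-spaces give the smallest HPD radius. This comparison is in the spirit of the dilation inequality of Landau and Shepp \cite{LS}; the fraction of a sphere that lies in a convex set is also studied in \cite{DS}. The radius alone gives only $(1-\alpha)/(1+\alpha)$. The constant $3/2$ comes from a second inequality, which averages over the direction of the noise. For several excluded sets we prove a monotonicity formula for volumes, of the same form as the classical one for minimal submanifolds.

Section \ref{sec.radius} contains the bounds on the radius and Section \ref{sec.coverage} the results on coverage. A consequence for post-selection inference is given in Section \ref{sec.ps}, and open problems in Section \ref{sec.disc}. The proofs are collected in Section \ref{sec.proofs}.

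\section{The radius of the HPD credible set}
\label{sec.radius}

Throughout, the noise density belongs to
\[
\mathcal G:=\big\{g=g_0(|\cdot|):\ g_0\text{ is positive, continuous and strictly decreasing on }[0,\infty)\big\},
\]
with $|\cdot|$ the Euclidean norm. By \emph{Gaussian noise} we mean $\varepsilon\sim\mathcal N(0,I_d)$. Convexity, uniform priors and HPD sets are preserved by invertible linear maps, so the coverage bounds for uniform priors hold for any known non-singular covariance matrix. The standard normal density and c.d.f.\ are $\phi$ and $\Phi$, and $B(x,r)$ is the closed ball. We let $Z$ be an independent copy of $\varepsilon$ and set
\[
Q(r):=P(|Z|>r),\qquad r_\alpha:=Q^{-1}(\alpha).
\]

Denote by $\mathcal C_{d,k}$ the class of all sets
\[
\Theta=\R^d\setminus(K_1\cup\dots\cup K_k)
\]
of positive volume, where $K_1,\dots,K_k$ are pairwise disjoint, open, convex and possibly empty. Up to null sets, $\mathcal C_{d,k}$ contains every full-dimensional polyhedron with $k$ facets: classify the excluded points by the first inequality that they violate. For $k=1$ we write $K=K_1$.

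Given $X=x$, the posterior is the law of $x+Z$ conditioned on $x+Z\in\Theta$. With
\[
m(x):=P(x+Z\in\Theta),\qquad T(x,r):=P(|Z|>r,\ x+Z\in\Theta),
\]
the credible set is
\[
\HPD(x)=\Theta\cap B(x,R(x)),\qquad R(x):=\min\{r:T(x,r)\le\alpha m(x)\}.
\]

If the excluded set is a half-space at distance $\delta\in[0,\infty]$ from $x$, the radius is the unique solution $R_\delta$ of
\begin{align}
P(|Z|>R_\delta,\ Z_1\le\delta)=\alpha P(Z_1\le\delta).
\label{eq.Rdelta}
\end{align}
It is continuous in $\delta$ and satisfies $R_0=R_\infty=r_\alpha$. Set $r_*:=\min_\delta R_\delta$.

\begin{thm}[Half-spaces give the smallest radius]
\label{thm.half}
Let $g\in\mathcal G$ and $\Theta\in\mathcal C_{d,1}$. Then
\begin{itemize}
\item[(i)] $R(x)\ge r_\alpha$ for all $x$ in the closure $\overline K$;
\item[(ii)] $R(x)\ge r_*$ for all $x\in\R^d$, and $Q(r_*)\le2\alpha/(1+\alpha)$.
\end{itemize}
\end{thm}

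For $k\ge2$ the parameter space can be arbitrarily thin around the observation. Nevertheless, its volume grows at least as fast as that of a subspace of codimension $k$.

\begin{thm}[Monotonicity formula]
\label{thm.mono}
Let $\Theta\in\mathcal C_{d,k}$ with $k<d$. For every $x\in\R^d$, the function
\[
s\mapsto\frac{\vol(\Theta\cap B(x,s))}{s^{d-k}}
\]
is non-decreasing on $(0,\infty)$.
\end{thm}

Both theorems can be expressed in terms of degrees of freedom. Define
\begin{align}
\nu:=\begin{cases}d-\tfrac12,&k=1,\\ d-k,&k\ge2.\end{cases}
\label{eq.nu}
\end{align}

\begin{thm}[Degrees of freedom]
\label{thm.dof}
Let $g\in\mathcal G$, $\Theta\in\mathcal C_{d,k}$ and $\nu>0$. For every $x$, the radius $R(x)$ is at least the $(1-\alpha)$-quantile of the density proportional to $s^{\nu-1}g_0(s)$ on $(0,\infty)$. In particular, for Gaussian noise,
\[
R(x)^2\ge\chi^2_{\nu,1-\alpha}.
\]
\end{thm}

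Without a constraint there is equality with $d$ in place of $\nu$. For $k\ge2$, the value $d-k$ cannot be replaced by anything larger than $d-k+1$. To see this, take $x\in\Theta=S\times\R^{d-k+1}$ and shrink the simplex $S\subset\R^{k-1}$ to a point.

\section{Coverage}
\label{sec.coverage}

The following is the main result.

\begin{thm}
\label{thm.main}
Let $d\ge1$, $\alpha\in(0,1)$, $\Theta\in\mathcal C_{d,1}$ and $\theta_0\in\Theta$.
\begin{itemize}
\item[(i)] For every $g\in\mathcal G$, we have $C(\theta_0)\ge(1-\alpha)/(1+\alpha)$.
\item[(ii)] For Gaussian noise,
\[
C(\theta_0)\ge1-\frac{3\alpha}2.
\]
\end{itemize}
\end{thm}

By \eqref{eq.MS}, part (ii) fails for every constant smaller than $3/2$. The origin of this constant can be described as follows. Put $\theta_0=0$. By Theorem \ref{thm.half}, the radius can only fall below $r_\alpha$ if $X\notin K$. It does so because $K$ removes posterior mass from the tail $\{X+Z:|Z|>|X|\}$, and whenever $\theta_0$ is missed this tail has probability at most $2\alpha$. If $X$ and $Z$ have equal length and independent uniform directions, convexity gives $P(X\notin K,\ X+Z\in K)\le1/4$, see Lemma \ref{lem.sep}. This suggests the bound $\alpha+2\alpha\cdot\frac14$. In fact $Z$ is longer than $X$, so $1/4$ can be exceeded. The proof shows that the excess is always compensated by the gap between $Q(r_*)$ and $2\alpha$.

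We next allow a spike. The $d$-dimensional version of the $\theta$-min prior in \cite{DSH} is
\begin{align}
(1-w)\delta_0(d\theta)+w\one(|\theta|\ge\lambda)\,d\theta,\qquad w\in(0,1),\ \lambda>0.
\label{eq.spike}
\end{align}
Its HPD set is $\{0\}$ if the spike has posterior mass at least $1-\alpha$. Otherwise it is the union of $\{0\}$ and a level set of the slab part, with total mass $1-\alpha$.

\begin{cor}
\label{cor.spike}
Consider Gaussian noise and the prior \eqref{eq.spike}, and set $\beta:=(1-w)g(0)/w$. For all $d$, $\lambda$, $\alpha$ and all $|\theta_0|\ge\lambda$,
\[
C(\theta_0)\ge1-\alpha\Big(\sqrt{3/2}+2\sqrt\beta\Big)^2.
\]
\end{cor}

For $d=1$, Theorem 3.8 in \cite{DSH} gives an expansion with leading constant $3/2$ also when $w<1$. It requires a large threshold and omits a range of $\theta_0$ next to $\lambda$. Theorem \ref{thm.main} and Corollary \ref{cor.spike} have no such restrictions and no remainder terms.

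To describe the role of the dimension, define for Gaussian noise the worst-case coverage
\[
C^*(d,k):=\inf_{\Theta\in\mathcal C_{d,k}}\ \inf_{\theta_0\in\Theta}C(\theta_0).
\]

\begin{thm}
\label{thm.high}
Fix $\alpha\in(0,1)$ and let $\nu$ be as in \eqref{eq.nu}.
\begin{itemize}
\item[(i)] If $\nu>2$, then
\[
C^*(d,k)\ge P\big(\chi_d^2\le\chi^2_{\nu,1-\alpha}\big)\ge1-\alpha-\frac{d-\nu}{2\sqrt{\pi(\nu-2)}}.
\]
\item[(ii)] There are $c_\alpha>0$ and $d_\alpha$ such that for all $d\ge d_\alpha$ and $k\ge1$,
\[
c_\alpha\Big(1\wedge\frac k{\sqrt d}\Big)\le1-\alpha-C^*(d,k)\le1\wedge\frac k{\sqrt d}.
\]
\item[(iii)] If $d\to\infty$ and $k/\sqrt d\to\infty$, then $C^*(d,k)\to0$.
\end{itemize}
\end{thm}

Thus, at a fixed level, the effect of one excluded convex set disappears as the dimension grows. The bounds in (i) also apply if one convex set is excluded in each of $k$ separate blocks of coordinates, now with $\nu=d-k/2$. Indeed, the posterior factorizes, and Theorem \ref{thm.dof} gives a stochastic lower bound for each block.

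The last result of this section complements Theorem \ref{thm.main} in two ways. For small $\alpha$, a fixed fraction of $\alpha$ is lost in every dimension. Moreover, convexity cannot be dropped.

\begin{prop}
\label{prop.sharp}
\begin{itemize}
\item[(i)] There is an absolute constant $c_0>1$ such that for every $d$,
\[
\liminf_{\alpha\downarrow0}\frac{1-C^*(d,1)}\alpha\ge c_0.
\]
For $d=3$, the left hand side is at least $\frac12+\log2$.
\item[(ii)] Let $\Theta\subset\R$ be a finite union of closed intervals of positive length, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$. If $\R\setminus\Theta$ is not convex, there is a $\theta_0\in\Theta$ with
\[
\sup_{\sigma>0,\ \alpha\in(0,1)}\frac{1-C(\theta_0)}\alpha=\infty.
\]
\end{itemize}
\end{prop}

Among the non-trivial constraints of the form in (ii), the half-line of \cite{MSBL} and the two-sided constraint of \cite{DSH} are therefore, up to affine maps, the only ones with a uniform bound $1-O(\alpha)$.

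\section{Relation to post-selection sets}
\label{sec.ps}

Suppose now that $\theta\in\R^d$ is unrestricted, but inference is reported only if a test with open convex acceptance region $K$ rejects. Examples are thresholding \cite{WFB} and quadratic aggregate tests \cite{HMC}. Put $\Theta=\R^d\setminus K$. The law of $X$ given $X\in\Theta$ is the posterior of Section \ref{sec.radius} with parameter and observation interchanged. It follows that
\[
\PS(x):=\{\theta\in\R^d:x\in\HPD(\theta)\},\qquad x\in\Theta,
\]
satisfies $P_\theta(\theta\in\PS(X)\mid X\in\Theta)=1-\alpha$ for all $\theta$. For $d=1$ this duality is Lemma 4.1 in \cite{DSH}. Combined with our results, it shows that the post-selection set is nearly a credible set for every sample that can be selected.

\begin{cor}
For Gaussian noise and every $x\in\Theta$, the set $\PS(x)$ contains the ball around $x$ with squared radius $\chi^2_{d-1/2,1-\alpha}$. Its probability under the untruncated posterior $\mathcal N(x,I_d)$ is at least $1-3\alpha/2$.
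\end{cor}

\begin{proof}
We have $\PS(x)=\{\theta:|\theta-x|\le R(\theta)\}$, so the first claim follows from Theorem \ref{thm.dof}. The posterior probability equals $P(x\in\HPD(x+Z))=C(x)$, and Theorem \ref{thm.main} applies.
\end{proof}

\section{Discussion}
\label{sec.disc}

The constant $3/2$ is optimal among constants that do not depend on $d$. We have not determined the best constant for a fixed $d\ge2$. Half-spaces minimize the radius, but we do not know whether they minimize the coverage. For $d\ge2$, the proof of Theorem \ref{thm.main} (ii) uses normality, and its extension to other densities in $\mathcal G$ is open. Disjointness is used in the proof of Theorem \ref{thm.mono}, and we do not know whether the formula holds for overlapping convex sets.

\section{Proofs}
\label{sec.proofs}

Throughout, $u$ and $v$ are independent and uniform on the unit sphere, and $F$ is the c.d.f.\ of $v_1$. A log-concave density on $[0,\infty)$ has a log-concave survival function $S$. In particular, $S(s+t)\le S(s)S(t)$ and $S(t)\le e^{tS'(0)}$.

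Let $\Theta\in\mathcal C_{d,1}$. Every point of $\Theta$ lies in a closed half-space contained in $\Theta$. Hence $T(x,r)$ is strictly decreasing for $r\ge\operatorname{dist}(x,\Theta)$, and $r>R(x)$ if and only if $T(x,r)<\alpha m(x)$. Moreover,
\begin{align}
\begin{split}
T(x,r)-\alpha m(x)&=Q(r)-\alpha-W_K(x,r),\\
W_K(x,r)&:=E\big[(\one(|Z|>r)-\alpha)\one(x+Z\in K)\big].
\end{split}
\label{eq.W}
\end{align}
All these functions are continuous in $(x,r)$, because translation is continuous in $L^1$.

\subsection{Proofs for Section \ref{sec.radius}}

\begin{proof}[Proof of Theorem \ref{thm.half}]
We may assume that $x=0$ and $K\neq\varnothing$. Fix $r\le r_\alpha$ and define
\[
\psi(s):=Q(s\vee r)-\alpha Q(s),\qquad s\in[0,\infty].
\]
This function increases on $[0,r]$ from $\psi(0)=Q(r)-\alpha\ge0$ and decreases on $[r,\infty]$ to zero. The set $\{s>0:sv\in K\}$ is an interval $(a(v),b(v))$, where $a=b=\infty$ if it is empty. In polar coordinates,
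\begin{align}
W_K(0,r)=E\big[\psi(a(v))-\psi(b(v))\big]\le E\psi(a(v)).
\label{eq.polar}
\end{align}

{\it (i):} If $0\in\overline K$, then $a(v)\in\{0,\infty\}$. For $r=r_\alpha$ the right hand side of \eqref{eq.polar} vanishes. By \eqref{eq.W}, $T(0,r_\alpha)\ge\alpha m(0)$ and so $R(0)\ge r_\alpha$.

{\it (ii):} By (i) we may assume that $0\notin\overline K$. Rotate so that the nearest point of $\overline K$ is $he_1$ with $h>0$. With $H_\delta:=\{\theta:\theta_1>\delta\}$, we have $K\subseteq H_h$. We claim that
\begin{align}
W_K(0,r)\le\sup_{\delta\ge0}W_{H_\delta}(0,r).
\label{eq.compare}
\end{align}
For $d=1$ this follows from \eqref{eq.polar} with $\delta=h$. For $d\ge2$, write $v=te_1+\sqrt{1-t^2}\,\omega$, where the unit vector $\omega\perp e_1$ is independent of $t$. Fix $\omega$ and regard $v$ and $a$ as functions of $t$. For $t\le0$ we have $a(t)=\infty$.

Let $0<t<t'<1$ and $y=sv(t)\in K$. The segment from $y$ to $he_1$, without the latter endpoint, lies in $K$. It crosses the ray with direction $v(t')$, and the first coordinate along it is at most $y_1=st$. Therefore $t'a(t')\le ta(t)$. Both $ta(t)$ and $a(t)$ are thus non-increasing on $(0,1)$.

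Let $t_0:=\inf\{t\in(0,1):a(t)\le r\}$, with $\inf\varnothing=1$, and put $\delta:=rt_0$. Comparing $ta(t)$ with $t'a(t')$ for $t'$ between $t$ and $t_0$, and letting $t'\to t_0$, gives
\[
a(t)\le\delta/t<r\quad\text{for }t>t_0,\qquad a(t)\ge\delta/t>r\quad\text{for }0<t<t_0.
\]
In both cases $\psi(a(t))\le\psi(\delta/t)$. Hence
\[
E[\psi(a(v))\mid\omega]\le E[\psi(\delta/t)\one(t>0)\mid\omega]=W_{H_\delta}(0,r),
\]
and averaging over $\omega$ proves \eqref{eq.compare}.

Now take $r=r_*$. Since $r_*\le R_\delta$, \eqref{eq.W} gives $W_{H_\delta}(0,r_*)\le Q(r_*)-\alpha$ for every $\delta$. By \eqref{eq.compare} the same inequality holds for $K$, so $R(0)\ge r_*$. Finally, if $r_*=R_\delta$, then \eqref{eq.Rdelta} yields
\[
\frac{1-\alpha}2Q(r_*)\le(1-\alpha)P(|Z|>r_*,Z_1\le\delta)=\alpha P(|Z|\le r_*,Z_1\le\delta)\le\alpha(1-Q(r_*)).
\]
This rearranges to $Q(r_*)\le2\alpha/(1+\alpha)$.
\end{proof}

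\begin{proof}[Proof of Theorem \ref{thm.mono}]
Take $x=0$ and fix $s>0$ and $p\in(1,2)$. For a Borel set $A$, let
\[
h_A(z):=\int_A(s^2-|y-z|^2)_+^p\,dy.
\]
The kernel is $C^1$ and has integrable weak second derivatives. Hence $h_A$ is $C^2$, and for a unit vector $e$,
\begin{align}
\frac{\partial_e^2h_A(0)}{2p}=\int_{A\cap B(0,s)}\Big[2(p-1)(s^2-|y|^2)^{p-2}\langle y,e\rangle^2-(s^2-|y|^2)^{p-1}\Big]dy.
\label{eq.hess}
\end{align}

By Pr\'ekopa's theorem \cite{Prekopa}, a convolution of log-concave functions is log-concave. This applies to $h_{K_i}$. If $h_{K_i}(0)>0$, it follows that $\partial_e^2h_{K_i}(0)\le0$ for all $e\perp\nabla h_{K_i}(0)$. If $h_{K_i}(0)=0$, the Hessian at zero vanishes by \eqref{eq.hess}. Since the $K_i$ are disjoint, $h_\Theta+\sum_ih_{K_i}$ is constant. Consequently $\partial_e^2h_\Theta(0)\ge0$ for all unit vectors in a subspace of dimension $d-k$.

Sum \eqref{eq.hess} for $A=\Theta$ over an orthonormal basis of this subspace, and use $\sum_e\langle y,e\rangle^2\le s^2$. This gives
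\[
2(p-1)s^2\int_{\Theta\cap B(0,s)}(s^2-|y|^2)^{p-2}dy\ge(d-k)V_p(s),\qquad V_p(s):=\int_\Theta(s^2-|y|^2)_+^{p-1}dy.
\]
By Tonelli's theorem, $V_p$ is locally absolutely continuous and the left hand side equals $sV_p'(s)$ almost everywhere. Hence $V_p(s)/s^{d-k}$ is non-decreasing. Letting $p\downarrow1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.dof}]
Write $V(s):=\vol(\Theta\cap B(x,s))$ and suppose first that $V(s)/s^\nu$ is non-decreasing. Fix $r>0$ and put $c:=V(r)/r^\nu$. Let $\mu$ be the measure with $g_0(s)=\mu((s,\infty))$. Then
\begin{align*}
m(x)-T(x,r)&=\int V(a\wedge r)\,\mu(da)\le c\int(a\wedge r)^\nu\mu(da)=c\nu\int_0^rs^{\nu-1}g_0(s)\,ds,\\
T(x,r)&=\int(V(a)-V(r))_+\,\mu(da)\ge c\int(a^\nu-r^\nu)_+\,\mu(da)=c\nu\int_r^\infty s^{\nu-1}g_0(s)\,ds.
\end{align*}
The posterior probability of $B(x,r)$ is therefore at most the probability of $(0,r]$ under the density in the theorem. This gives the bound on $R(x)$.

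For $k\ge2$, the required monotonicity is Theorem \ref{thm.mono}. For $k=1$, Theorem \ref{thm.half} reduces the claim to $x=0$ and $K=H_\delta$ with $\delta\ge0$. Then $V(s)\propto s^d\widetilde F(\delta/s)$, where $\widetilde F$ is the c.d.f.\ of a coordinate of a uniform point in the unit ball. Since $\widetilde F$ is concave on $[0,\infty)$,
\[
t\widetilde F'(t)\le\widetilde F(t)-\tfrac12\le\tfrac12\widetilde F(t)
\]
for almost all $t>0$. Thus $\widetilde F(t)/\sqrt t$ is non-increasing and $V(s)/s^{d-1/2}$ is non-decreasing.
\end{proof}

\subsection{Proofs for Section \ref{sec.coverage}}

We begin with the preparations for Theorem \ref{thm.main}. Translate so that $\theta_0=0$, and assume $K\neq\varnothing$. The observations for which the credible set misses $\theta_0$ form the open set
\[
N:=\{x:|x|>R(x)\}=\{x:T(x,|x|)<\alpha m(x)\}.
\]
For a unit vector $u$, let $s(u):=\inf\{s>0:su\in N\}$. This function is upper semicontinuous, and $s(u)\ge r_*$ by Theorem \ref{thm.half}. With $D:=\{u:s(u)<r_\alpha\}$,
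\begin{align}
1-C(0)\le EQ(s(u))\le\alpha+E\big[(Q(s(u))-\alpha)\one(u\in D)\big].
\label{eq.direction}
\end{align}
For $u\in D$, put $x(u):=s(u)u$. By continuity, $T(x(u),s(u))\le\alpha m(x(u))$, and so $R(x(u))<r_\alpha$. Theorem \ref{thm.half} (i) and \eqref{eq.W} give
\begin{align}
x(u)\notin\overline K,\qquad 0<Q(s(u))-\alpha\le W_K(x(u),s(u)),\qquad u\in D.
\label{eq.first}
\end{align}

\begin{lem}[Separation]
\label{lem.sep}
Let $d\ge2$, let $\rho\ge1$ be independent of $(u,v)$, and let $A$ be a Borel subset of an open half-space $H$ with $0\in\partial H$. Then
\[
P(u+\rho v\in A,\ u-\rho v\notin A)\le\tfrac12P(|u_1|<\rho|v_1|).
\]
\end{lem}

\begin{proof}
We may take $H=\{y:y_1>0\}$. The pair $Y_\pm:=u\pm\rho v$ is exchangeable, its law is orthogonally invariant, and $\langle Y_+,Y_-\rangle=1-\rho^2\le0$. Write $Y_-=-cY_++Y^\perp$ with $c\ge0$ and $Y^\perp\perp Y_+$. Given $Y_+$, the pairs $(c,Y^\perp)$ and $(c,-Y^\perp)$ have the same law. If $Y_+\in H$, at most one of the points $-cY_+\pm Y^\perp$ lies in $H$. Thus $P(Y_-\in H\mid Y_+)\le1/2$ on $\{Y_+\in H\}$.

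Denote the left hand side in the lemma by $L(A)$, so that $L(A)=P(Y_+\in A)-P(Y_+\in A,Y_-\in A)$. By exchangeability,
\[
L(H)-L(A)\ge P(Y_+\in H\setminus A)-2P(Y_+\in H\setminus A,\ Y_-\in H)\ge0.
\]
Finally, $L(H)=P(\rho v_1>|u_1|)$.
\end{proof}

In the next two lemmas the noise is Gaussian, $d\ge2$ and $r:=r_*$. Let $\rho$ be independent of $(u,v)$, with the law of $|Z|/r$ given $|Z|>r$. Define
\[
\Lambda:=\frac{Q(r)}\alpha\in[1,2),\qquad\eta:=\frac{r_\alpha}r-1,\qquad
\Delta:=\frac12P(|u_1|<\rho|v_1|)-\frac14+P(0<v_1<\eta).
\]

\begin{lem}[Averaging over directions]
\label{lem.avg}
If $r^2\ge d$, then $1-C(0)\le\alpha+\alpha\Lambda(\frac14+\Delta)$.
\end{lem}

\begin{proof}
Let $f(s)\propto s^{d-1}e^{-s^2/2}$ be the density of $|Z|$. For $u\in D$ and $s=s(u)$, \eqref{eq.first} gives
\[
Q(s)-\alpha\le P(|Z|>s,\ su+Z\in K\mid u)=\int_1^\infty sf(st)\,P\big(s(u+tv)\in K\mid u\big)\,dt.
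\]
For $t\ge1$, the function $s\mapsto sf(st)$ decreases on $[\sqrt d,\infty)$. Hence $sf(st)\le rf(rt)$, which is $Q(r)$ times the density of $\rho$. By \eqref{eq.direction},
\[
1-C(0)\le\alpha+Q(r)P(\mathcal E),\qquad\mathcal E:=\{u\in D,\ s(u)(u+\rho v)\in K\}.
\]

Let $A:=\bigcup_{r\le s\le r_\alpha}s^{-1}K$. Since $K$ is open and convex and $0\notin K$, the open set $A$ lies in an open half-space with the origin on its boundary. On $\mathcal E$ we have $u+\rho v\in A$. Lemma \ref{lem.sep} therefore bounds the probability of $\mathcal E\cap\{u-\rho v\notin A\}$ by $\frac12P(|u_1|<\rho|v_1|)$.

It remains to consider $\mathcal E\cap\{u-\rho v\in A\}$. By \eqref{eq.first}, the unit vector $n(u)$ pointing from $x(u)$ to its nearest point in $\overline K$ is well-defined. It satisfies $\langle y-x(u),n(u)\rangle>0$ for all $y\in K$. The choice $y=s(u)(u+\rho v)$ gives $\langle v,n(u)\rangle>0$. There is also an $s'\in[r,r_\alpha]$ with $y=s'(u-\rho v)\in K$, and this choice gives
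\[
s'\rho\langle v,n(u)\rangle<(s'-s(u))\langle u,n(u)\rangle\le r_\alpha-r.
\]
Thus $0<\langle v,n(u)\rangle<\eta$. Since $v$ is independent of $u$, this event has probability at most $P(0<v_1<\eta)$.
\end{proof}

\begin{lem}[Compensation]
\label{lem.comp}
If $\Lambda>3/2$, then $r^2\ge d$ and $\Lambda(\frac14+\Delta)\le\frac12$.
\end{lem}

\begin{proof}
Let $q(\delta):=P(0<Z_1\le\delta\mid|Z|>r)$. By \eqref{eq.Rdelta}, there is a $\delta\ge0$ with
\begin{align}
\frac1\Lambda=\frac{1/2+q(\delta)}{\Phi(\delta)}.
\label{eq.Lambda}
\end{align}

{\it Step 1: Reduction.} Suppose that $\kappa>0$ satisfies
\begin{align}
q(\delta)\ge\kappa(\delta\wedge2)\qquad\text{for all }\delta\ge0.
\label{eq.kappa}
\end{align}
We show that
\begin{align}
\kappa<\tfrac1{12}\qquad\text{and}\qquad\Lambda\big(\tfrac14+\kappa\big)\le\tfrac12.
\label{eq.gain}
\end{align}
The function $8\Phi(-\delta)+\delta$ is convex on $[0,\infty)$ and minimal at $\sqrt{\log(32/\pi)}\in(1.52,1.53)$. Since $\Phi(-1.53)>0.062$, it is larger than $2$. Put $\kappa':=\kappa\wedge\frac1{12}$. Then
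\[
\big(\tfrac12+2\kappa'\big)\Phi(-\delta)\ge8\kappa'\Phi(-\delta)\ge\kappa'(2-\delta)_+,
\]
which rearranges to $\frac12+\kappa'(\delta\wedge2)\ge(\frac12+2\kappa')\Phi(\delta)$. By \eqref{eq.Lambda}, $1/\Lambda\ge\frac12+2\kappa'$. Because $1/\Lambda<2/3$, this proves \eqref{eq.gain}. It now suffices to find a $\kappa$ satisfying \eqref{eq.kappa}, and to deduce $r^2\ge d$ and $\Delta\le\kappa$ from $\kappa<1/12$.

{\it Step 2: The case $d\ge3$.} The density of $v_1$ is $c(1-t^2)^{(d-3)/2}$ on $[-1,1]$. It is bounded by $c$ and has variance $1/d$. Comparison with the uniform density of height $c$ gives $c^2\ge d/12$, and in particular $c\ge1/2$. By log-concavity, $P(|v_1|>t)\le e^{-2ct}\le1/(1+2ct)$. Hence $F(t)-\frac12\ge ct/(1+2ct)$ for $t\ge0$.

Let $M:=rE\rho$. Jensen's inequality gives $q(2)\ge2c/(M+4c)$. Since $F$ is concave on $[0,\infty)$, so is $q$. Therefore \eqref{eq.kappa} holds with $\kappa:=c/(M+4c)$. From $\kappa<1/12$ we obtain
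\[
M>8c,\qquad\kappa>\frac{2c}{3M}.
\]
The $\chi_d^2$ density is log-concave, so $M^2\le E[|Z|^2\mid|Z|>r]\le r^2+d$. Together with $M^2>64c^2\ge16d/3$, this yields $r^2>13d/3\ge13$.

Set $\ell:=r^2-d+1$, so that $\ell>10r^2/13>10$. For $s\ge r$ we have $-f'(s)/f(s)\ge\ell/r$. It follows that $P(\rho>1+t)\le e^{-\ell t}$ for $t\ge0$. Since $P(\rho>1+\eta)=1/\Lambda>1/2$,
\[
E\rho\le1+\frac1\ell<1.1,\qquad\eta<\frac{0.7}\ell.
\]
The c.d.f.\ of $|u_1|$ is concave on $[0,\infty)$, so $P(|u_1|<\rho|v_1|)\le E\rho\cdot P(|u_1|<|v_1|)=E\rho/2$. Using $c\ge1/2$ and $r>3.6$, we conclude that
\[
\Delta\le\frac1{4\ell}+\frac{0.7c}\ell\le\frac{1.2c}\ell\le\frac{1.56c}{r^2}<\frac{0.44c}r<\frac{2c}{3.3r}<\kappa.
\]

{\it Step 3: The case $d=2$.} Here $Q(s)=e^{-s^2/2}$ and $F(t)-\frac12=\arcsin(t\wedge1)/\pi$. Given $|Z|>r$, the variable $|Z|^2-r^2$ has mean $2$. For $\delta\le2$, Jensen's inequality gives
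\[
q(\delta)\ge E\Big[\frac\delta{\pi(|Z|\vee2)}\,\Big|\,|Z|>r\Big]\ge\kappa\delta,\qquad\kappa:=\frac1{\pi\sqrt{(r\vee2)^2+2}}.
\]
Thus \eqref{eq.kappa} holds. The bound $\kappa<1/12$ forces $r>3.5$, and then $\kappa>0.92/(\pi r)$.

From $r_\alpha^2=r^2+2\log\Lambda$ we get $\eta\le(\log2)/r^2<0.06$. Therefore
\[
P(0<v_1<\eta)\le\frac\eta{\pi\sqrt{1-\eta^2}}\le\frac{0.7}{\pi r^2}.
\]
Next, $|u_1|<\rho|v_1|$ means that the line $\{y_1=0\}$ separates $u+\rho v$ from $u-\rho v$. By rotation invariance, its probability is the expected angle between these vectors divided by $\pi$. The acute angle $\vartheta$ between the lines spanned by $u$ and $v$ is uniform on $(0,\pi/2)$, and the angle between $u+\rho v$ and $u-\rho v$ is
\[
\frac\pi2+\arctan\frac{\rho^2-1}{2\rho\sin\vartheta}.
\]
We have $\rho\ge1$, $E(\rho^2-1)=2/r^2$ and $\sin\vartheta\ge2\vartheta/\pi$. By concavity, the expectation of the arctangent is at most
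\[
E\arctan\frac1{r^2\sin\vartheta}\le\int_0^{\pi/2}\Big(1\wedge\frac1{r^2\vartheta}\Big)d\vartheta=\frac{1+\log(\pi r^2/2)}{r^2}.
\]
Altogether,
\[
\Delta\le\frac{1+\log(\pi r^2/2)}{2\pi r^2}+\frac{0.7}{\pi r^2}\le\frac{1.43+\log r}{\pi r^2}<\frac{0.77}{\pi r}<\kappa,
\]
because $(1.43+\log r)/r$ decreases on $[3.5,\infty)$ and is smaller than $0.77$ at $r=3.5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
{\it (i):} By Theorem \ref{thm.half}, $1-C(0)\le Q(r_*)\le\bar q:=2\alpha/(1+\alpha)$.

{\it (ii):} Let $d\ge2$. If $\Lambda\le3/2$, the bound $1-C(0)\le Q(r_*)$ suffices. Otherwise, combine Lemmas \ref{lem.avg} and \ref{lem.comp}.

Let $d=1$. After a reflection, $K=(a,b)$ with $0\le a<b\le\infty$. Write $s_\pm:=s(\pm1)$. By \eqref{eq.direction}, $1-C(0)\le(Q(s_+)+Q(s_-))/2$, and $Q(s_\pm)\le\bar q<2\alpha$. We may therefore assume that both $Q(s_\pm)$ exceed $\alpha$, so that \eqref{eq.first} applies in both directions.

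If $s_+>b$, then $s_++Z\in K$ forces $|Z|<s_+$. This gives $W_K(s_+,s_+)\le0$, contradicting \eqref{eq.first}. Since $s_+\notin\overline K$, we must have $s_+<a$, and so $Q(a)\le\bar q$. On the other side, $-s_-+Z\in K$ forces $Z>s_-+a$. As in \cite{MSBL}, log-concavity controls this tail:
\[
Q(s_-)-\alpha\le\frac{1-\alpha}2Q(s_-+a)\le\frac{1-\alpha}2\bar q^{\,2}\le\alpha\bar q.
\]
Hence $1-C(0)\le(\bar q+\alpha+\alpha\bar q)/2=3\alpha/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.spike}]
Let $T$ and $m$ refer to $\Theta=\{|\theta|\ge\lambda\}$. If the HPD set for the prior \eqref{eq.spike} misses $\theta_0$, it misses every point of $\Theta$ that is farther from $X$. In that case
\[
T(X,|\varepsilon|)\le\alpha\big(m(X)+\beta e^{-|X|^2/2}\big).
\]
For any $t\in(0,1)$, one of the inequalities
\begin{align}
T(X,|\varepsilon|)<\frac\alpha{1-t}m(X),\qquad T(X,|\varepsilon|)\le\frac{\alpha\beta}te^{-|X|^2/2}
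\label{eq.two}
\end{align}
must then hold. The first has probability at most $3\alpha/(2(1-t))$. This is Theorem \ref{thm.main} if $\alpha<1-t$ and is trivial otherwise.

For the second, rotate so that $\theta_0=|\theta_0|e_1$. Let a prime denote the last $d-1$ coordinates and put $S(y):=P(|Z'|\ge y)$. Since $\Theta\supseteq\{\theta:\theta_1\ge|\theta_0|\}$,
\[
T(X,|\varepsilon|)\ge P\big(Z_1>|\varepsilon_1|,\ |Z'|\ge|\varepsilon'|\ \big|\ \varepsilon\big)=\Phi(-|\varepsilon_1|)S(|\varepsilon'|).
\]
Moreover, $|X|\ge|\varepsilon'|$, and $2\Phi(-|\varepsilon_1|)$ is uniform on $(0,1)$ and independent of $\varepsilon'$. The second inequality in \eqref{eq.two} thus has probability at most
\[
\frac{2\alpha\beta}t\,E\bigg[\frac{e^{-|\varepsilon'|^2/2}}{S(|\varepsilon'|)}\bigg].
\]
The expectation equals $1$ for $d=1$. It is at most $1$ for $d\ge3$, since then $S(y)\ge e^{-y^2/2}$. For $d=2$ it is at most $2$, by the bound $\phi(y)/\Phi(-y)\le y+\sqrt{2/\pi}$ for $y\ge0$. Hence
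\[
1-C(\theta_0)\le\frac{3\alpha}{2(1-t)}+\frac{4\alpha\beta}t,
\]
and minimizing over $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.high}]
{\it (i):} The first inequality follows from Theorem \ref{thm.dof}. Write a $\chi_d^2$ variable as $V+V'$ with independent $V\sim\chi^2_\nu$ and $V'\sim\chi^2_{d-\nu}$. With $n=\nu/2-1$, the density of $V$ is bounded by $n^ne^{-n}/(2\Gamma(n+1))$. By Stirling's inequality this is at most $1/(2\sqrt{\pi(\nu-2)})$. Therefore $P(V\le y<V+V')\le(d-\nu)/(2\sqrt{\pi(\nu-2)})$ for every $y$.

{\it (ii):} The upper bound is trivial for $k\ge\sqrt d$ and follows from (i) otherwise. For the lower bound, let $k\le d$ and
\[
K_i:=\{\theta:\theta_1>0,\dots,\theta_{i-1}>0,\ \theta_i<0\},\qquad i\le k.
\]
Up to a null set, $\Theta=[0,\infty)^k\times\R^{d-k}$. Let the first $k$ coordinates of $\theta_0$ equal $h>0$ and the others be zero.

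Given $X$, draw $\theta$ from the posterior and set $Y:=\theta-X$. The coordinates of $Y$ are conditionally independent standard normal variables, with $Y_i$ conditioned to exceed $-X_i$ for $i\le k$. The pairs $(\varepsilon_i,Y_i)$, $i\le k$, are i.i.d. They have finite fourth moments, since given $X$ the variable $|Y_1|$ is stochastically smaller than $|X_1|+|Z_1|$. We have $E[Y_1^2\mid X]=1-X_1\phi(X_1)/\Phi(X_1)$, and so
\[
b:=E[\varepsilon_1^2-Y_1^2]=\phi(h)\int\frac{x\phi(x)}{\Phi(x)}e^{hx-x^2/2}\,dx.
\]
As $h\to\infty$, the integral over $x<0$ stays bounded and the integral over $x>0$ diverges. Fix $h$ such that $b>0$.

Put $A:=\sum_{i\le k}\varepsilon_i^2$ and $B:=\sum_{i\le k}Y_i^2$, and suppose that $d\to\infty$ with $k=o(\sqrt d)$. Let $S$ and $p$ be the survival function and the density of $\chi^2_{d-k}$. The radius $R=R(X)$ depends only on $X_1,\dots,X_k$. Hence $1-C(\theta_0)=ES(R^2-A)$ and $\alpha=E[S(R^2-B)\mid X]$. By the mean value theorem,
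\[
1-\alpha-C(\theta_0)=E[(A-B)p(\xi)]
\]
with $\xi$ between $R^2-A$ and $R^2-B$.

The variables $A$, $B$ and $E[B\mid X]$ are $o_P(\sqrt d)$. The conditional Markov inequality and the central limit theorem show that $(R^2-d)/\sqrt{2d}\to z:=\Phi^{-1}(1-\alpha)$ in probability. By Stirling's formula, $\sqrt{2d}\,p(\xi)$ is bounded and tends to $\phi(z)$ in probability. Since $(A-B)/k$ has mean $b$ and is bounded in $L^2$,
\[
\frac{\sqrt{2d}}k\big(1-\alpha-C(\theta_0)\big)\to b\phi(z)>0.
\]
This holds along every sequence with $k=o(\sqrt d)$. There is therefore a $\tau>0$ such that the left hand side is at least $b\phi(z)/2$ for all large $d$ and all $k\le\tau\sqrt d$. For larger $k$, the lower bound follows because $C^*(d,k)$ is non-increasing in $k$.

{\it (iii):} By monotonicity we may assume that $k\le d$, and we use the same example. Chebyshev's inequality for the posterior gives
\[
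R^2\le E[|Y|^2\mid X]+\sqrt{\operatorname{Var}(|Y|^2\mid X)/\alpha}=d-bk+O_P(\sqrt d).
\]
Since $|X-\theta_0|^2=d+O_P(\sqrt d)$, the coverage tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sharp}]
{\it (i):} For $d=1$, use \eqref{eq.MS}. For $d\ge2$, take $\theta_0=0$ and $K=\{\theta:\theta_1>hr_\alpha\}$ with $h>0$. Since $Q(|\varepsilon|)$ is uniform and independent of the direction of $\varepsilon$,
\[
\frac{1-C(0)}\alpha=\int_0^{1/\alpha}P\big(Q^{-1}(\alpha y)u\in N\big)\,dy.
\]
Fix $y>0$ and $u$ with $u_1<h$, and write $s=Q^{-1}(\alpha y)$. As $\alpha\downarrow0$, we have $s/r_\alpha\to1$. Also $|Z|/r_\alpha\to1$ in probability given $|Z|>s$. Hence $m(su)\to1$ and $T(su,s)/\alpha\to yF(h-u_1)$. If $yF(h-u_1)<1$, then eventually $su\in N$. By Fatou's lemma,
\[
\liminf_{\alpha\downarrow0}\frac{1-C(0)}\alpha\ge J_d(h):=E\bigg[\frac{\one(u_1<h)}{F(h-u_1)}\bigg].
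\]
We have $J_d(1)>1$ for each $d\ge2$. For $d=3$, the variable $u_1$ is uniform on $[-1,1]$ and $J_3(1)=\frac12+\log2$. Finally, $1/F\ge2-F$ gives
\[
J_d(h)\ge1-2P(u_1\ge h)+P(u_1+v_1>h).
\]
For $h=2/\sqrt d$ and $d\to\infty$, the right hand side tends to $1-2\Phi(-2)+\Phi(-\sqrt2)>1.03$. Thus $\inf_{d\ge2}\sup_hJ_d(h)>1$.

{\it (ii):} The set $\Theta$ has a bounded component, which we may take to be $[0,2a]$. Choose $\gamma\in(0,a)$ such that all other components are at distance at least $4\gamma$ from it. Let $\theta_0=0$ and $x\in(a,a+\gamma)$. Every point of $\Theta$ that is farther than $x$ from $x$ lies in another component. Thus $T(x,x)\le2\Phi(-(a+3\gamma)/\sigma)$, while $m(x)\ge1/4$ for small $\sigma$. With $\alpha:=9\Phi(-(a+3\gamma)/\sigma)$ we obtain $T(x,x)<\alpha m(x)$, and so $0\notin\HPD(x)$. Consequently,
\[
\frac{1-C(0)}\alpha\ge\frac{\Phi(-a/\sigma)-\Phi(-(a+\gamma)/\sigma)}{9\Phi(-(a+3\gamma)/\sigma)}\to\infty\qquad\text{as }\sigma\downarrow0.\qedhere
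\]
\end{proof}

\end{document}
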